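# Self-Voting Cross Validation for Mixing Density Estimation: Inconsistency at Fixed Mesh and Exact Rates under Laplace Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Levine and Zhu (2007) estimate a mixing density on a compact interval by penalized likelihood. Their smoothing parameter is the largest point of a geometric grid that "votes for itself" under a pseudo cross validation score. We study this rule for global maximizers of the penalized likelihood and for grids whose top point is fixed and sufficiently small. For a class of component densities that includes the normal and Laplace families, the rule is inconsistent when the mesh and the number of folds are fixed, however far down the grid extends. This holds whenever the true log-density has finite penalty and fails the natural boundary conditions. For Laplace noise, the likelihood score, and a $C^3$ log-density with nonzero curvature at an endpoint, the integrated squared error has exact order
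$$\delta^{5/4}+(nK)^{-5/14}+n^{-1/2},$$
where $\delta\le 1$ is the logarithmic mesh and $K$ is the number of folds. The best grid point has error of order $n^{-1/2}$. A cross-fitted score removes the middle term for every fixed $K$.

**Key words:** Mixing density; Penalized likelihood; Self-voting principle; Cross validation; Deconvolution; Cross-fitting.

## 1 Introduction

Let $Y_1,\dots,Y_n$ be a random sample from the density
$$h_0(y)=Tg_0(y)=\int_a^b f(y|x)g_0(x)\,dx, \tag{1.1}$$
where $f$ is known and the mixing density $g_0$ is to be estimated. Liu, Levine and Zhu (2007), hereafter LLZ, maximize the log-likelihood minus $\lambda$ times a roughness penalty on $\log g$. Cross validation (CV) for $g_0$ would need the latent $x_i$, so they impute these from a fitted density. Each value of $\lambda$ then produces its own CV curve, and votes for the minimizer of that curve. The largest value that votes for itself is selected.

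LLZ support the rule by simulations with $n=400$, ten folds and a grid of ratio $\sqrt2$. The ratio and the number of folds look like computational details. We ask what the rule selects in large samples, and find that these two quantities decide whether it is consistent and at what rate.

### 1.1 Existing results on smoothing parameter selection

Three lines of work are related to this question.

The first is CV in deconvolution. Criteria that invert the convolution were studied by Stefanski and Carroll (1990) and Hesse (1999). Kent (2024) found such a criterion unstable for a quadratic penalized estimator, and proved consistency of a stabilized version. These criteria involve no imputation and no fixed point.

The second is selection by a fixed point. The self-voting principle is due to Gu (1992). For incomplete data, Jiang, Nguyen and Rao (2015) note that a criterion imputed under the current model favors that model, and they give conditions for consistent selection among parametric models. The underlying decomposition of the EM objective is that of Dempster, Laird and Rubin (1977). Its interpretation as a proximal step is developed by Chrétien and Hero (2000).

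The third is the theory of penalized estimates with a prescribed amount of smoothing. Madrid-Padilla, Polson and Scott (2018) prove consistency of sieve versions of such mixing density estimates. We use linearization in the manner of Cox and O'Sullivan (1990). That boundary bias can determine the rate of a smoothing spline was shown by Rice and Rosenblatt (1983).

We know of no earlier result on the existence or the large-sample behavior of the parameter selected by LLZ's rule.

### 1.2 What the self-voting rule selects

The votes are distorted in two ways. First, a challenger pays for differing from the voter as a *mixing* density, but is rewarded only for a better *mixture* density. In an ill-posed problem the reward is much smaller than the cost, and a fixed mesh prevents a challenger from being close enough to win. Theorem 1 shows that this causes inconsistency under the conditions of Section 3.

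Second, the voter is fitted to all the data, whereas the candidates are fitted with one fold removed. The likelihood score therefore contains a jackknife variance of the mixing density estimate, which it weighs against the squared bias of the mixture density estimate. Theorem 2 gives the exact effect of both distortions in the Laplace setting of Section 4.

### 1.3 Organization of the paper

Section 2 defines the rule. Section 3 treats grids of fixed mesh, Section 4 gives the exact rates, and Section 5 introduces the cross-fitted score. Section 6 discusses the scope of the results. All proofs are in the appendix.

## 2 Pseudo-CV Scores and the Selection Rule

Write $\|\cdot\|$ for the norm of $L_2[a,b]$. Let $\mathcal H=W^{2,2}[a,b]$, with $\|u\|_{\mathcal H}^2=\|u\|^2+\|u''\|^2$. Put $J(u,v)=\int u''v''$ and $R(g)=J(\log g,\log g)$. We assume throughout that $\eta_0=\log g_0\in\mathcal H$. The estimate $\hat g_\lambda$ is any global maximizer of
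$$\frac1n\sum_{i=1}^n\log Tg(Y_i)-\lambda R(g) \tag{2.1}$$
over densities with $\log g\in\mathcal H$. Its integrated squared error is $\mathrm{ISE}(\lambda)=\|\hat g_\lambda-g_0\|^2$.

Split the sample, independently of the data, into $K\ge2$ folds of equal size. Let $k(i)$ be the fold containing $Y_i$, and let $\hat g_{\lambda,-k}$ be the estimate without fold $k$. With $\varphi(x|y,g)=f(y|x)g(x)/Tg(y)$, the scores that a voter $\lambda$ gives to a candidate $\mu$ are
$$\mathrm{pLS}(\mu|\lambda)=\int\hat g_\mu^2-\frac2n\sum_i\int\hat g_{\mu,-k(i)}(x)\,\varphi(x|Y_i,\hat g_\lambda)\,dx, \tag{2.2}$$
$$\mathrm{pKL}(\mu|\lambda)=-\frac1n\sum_i\int\log\hat g_{\mu,-k(i)}(x)\,\varphi(x|Y_i,\hat g_\lambda)\,dx. \tag{2.3}$$

The grid is $\Lambda=\{\lambda_0e^{-j\delta}:0\le j<N\}$. Its top $\lambda_0$ is fixed, and its length $N\le\infty$ may depend on $n$. A point $\lambda\in\Lambda$ *votes for itself* if $\mu=\lambda$ minimizes the score over $\mu\in\Lambda$. Algorithm 2 of LLZ returns $\hat g_{\lambda^*}$, where $\lambda^*$ is the largest such point.

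Let $\mathrm{KL}$ denote Kullback–Leibler divergence, and define
$$\mathrm{CV}(\mu)=-\frac1n\sum_i\log\frac{T\hat g_{\mu,-k(i)}(Y_i)}{h_0(Y_i)},\qquad 
\Pi(\mu|\lambda)=\frac1n\sum_i\mathrm{KL}\big(\varphi(\cdot|Y_i,\hat g_\lambda),\varphi(\cdot|Y_i,\hat g_{\mu,-k(i)})\big).$$
Up to an additive constant, $\mathrm{CV}$ is the ordinary CV score for the mixture density. The EM decomposition takes the following form.

**Proposition 1.** *The difference $\mathrm{pKL}(\mu|\lambda)-\mathrm{CV}(\mu)-\Pi(\mu|\lambda)$ does not depend on $\mu$.*

## 3 Inconsistency on a Grid of Fixed Mesh

We use two assumptions.

**(A1)** For each $y$, $f(y|x)$ is positive and continuous in $x\in[a,b]$. The ratio $\omega(y)=\max_xf(y|x)/\min_xf(y|x)$ satisfies $E\,\omega(Y)^2<\infty$. Distinct probability measures on $[a,b]$ have distinct mixtures.

**(A2)** Either $\eta_0\notin W^{4,2}[a,b]$, or at least one of $\eta_0''(a),\eta_0'''(a),\eta_0''(b),\eta_0'''(b)$ is nonzero.

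Normal and Laplace location families satisfy (A1). Five of the six test densities of LLZ have $\eta_0''(a)\neq0$ and so satisfy (A2). The exception is their log-linear density.

**Theorem 1.** *Under (A1) and (A2) there is $\bar\lambda=\bar\lambda(f,g_0)>0$ with the following property. Fix $\lambda_0\le\bar\lambda$, $\delta>0$ and $K\ge2$, and let $\inf\Lambda\to0$ as $n\to\infty$. For either score there is $c>0$ such that, with probability tending to one, $\lambda^*$ exists and*
$$\lambda^*\ge c,\qquad \mathrm{ISE}(\lambda^*)\ge c.$$
*In contrast, $\inf_{\lambda\in\Lambda}\mathrm{ISE}(\lambda)\to0$ in probability.*

LLZ remark that small values of $\lambda$ tend to vote for themselves, and take the largest self-voter for that reason. The theorem shows that such self-voters persist at infinite sample size. The largest of them then blocks every better estimate further down the grid.

## 4 Exact Rates in Laplace Deconvolution

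### 4.1 The oracle and the selected estimate

We now take the double exponential noise used by LLZ.

**(A3)** $f(y|x)=\frac\kappa2e^{-\kappa|y-x|}$ for a fixed $\kappa>0$. Moreover $\eta_0\in C^3[a,b]$, and $\eta_0''$ is nonzero at $a$ or at $b$.

**(A4)** The top of the grid satisfies $\lambda_0\le\bar\lambda$, where $\bar\lambda=\bar\lambda(\kappa,g_0)>0$ is sufficiently small. Also $0<\delta=\delta_n\le1$ and $\inf\Lambda=o(n^{-4/5})$.

Write $X_n\asymp_Pa_n$ if $X_n/a_n$ and $a_n/X_n$ are both bounded in probability. The benchmark is the best estimate on the grid.

**Proposition 2.** *Under (A3) and (A4), $\inf_{\lambda\in\Lambda}\mathrm{ISE}(\lambda)\asymp_Pn^{-1/2}$.*

**Theorem 2.** *Assume (A3) and (A4), let $2\le K=K_n\le n$, and use the score $\mathrm{pKL}$. Then $\lambda^*$ exists with probability tending to one, and*
$$\lambda^*\asymp_P\delta^2+(nK)^{-4/7}+n^{-4/5},\qquad 
\mathrm{ISE}(\lambda^*)\asymp_P\delta^{5/4}+(nK)^{-5/14}+n^{-1/2}. \tag{4.1}$$

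Comparing the two results gives the following.

**Corollary 1.** *In the setting of Theorem 2, the selected estimate is consistent if and only if $\delta_n\to0$. It attains the oracle rate if and only if $\delta_n=O(n^{-2/5})$ and $1/K_n=O(n^{-2/5})$. With a fixed number of folds, no choice of mesh gives a rate faster than $n^{-5/14}$.*

### 4.2 Origin of the three terms

Put $m=\lambda^{-1/8}$. In the relevant range, the proof writes the score of a nearby candidate as
$$\mathrm{pKL}(\mu|\lambda)-\mathrm{pKL}(\lambda|\lambda)=U(\log\mu)-U(\log\lambda)+\Delta,\qquad \Delta\asymp m^{-5}\log^2(\mu/\lambda).$$
The function $U$ does not depend on the voter, and its slope is $O(m^{-9})$. One step down the grid gains at most a multiple of $\delta m^{-9}$ and costs a multiple of $\delta^2m^{-5}$. Steps therefore stop paying at $m\asymp\delta^{-1/4}$.

On a finer grid the rule follows $U$. This function combines the squared bias of the mixture density (order $m^{-9}$), its variance ($m/n$), and the jackknife term ($m^5/(nK)$). Balancing the first against each of the others gives the remaining terms of (4.1).

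## 5 A Cross-Fitted Score

Define $\mathrm{pKL}^\circ$ by replacing $\hat g_\lambda$ in (2.3) with $\hat g_{\lambda,-k(i)}$. This requires no additional fits. The final estimate is still computed from the full sample.

**Theorem 3.** *Assume (A3) and (A4), fix $K\ge2$, and use the score $\mathrm{pKL}^\circ$. Then $\lambda^*$ exists with probability tending to one, and*
$$\lambda^*\asymp_P\delta^2+n^{-4/5},\qquad \mathrm{ISE}(\lambda^*)\asymp_P\delta^{5/4}+n^{-1/2}.$$

Two folds thus suffice for the oracle rate once the imputation is cross-fitted. The condition $\delta_n=O(n^{-2/5})$ remains necessary.

## 6 Concluding Remarks

The mesh and the number of folds act as additional smoothing parameters in the self-voting rule. This does not contradict the good performance that LLZ observed at $n=400$, since the error floor may lie below the sampling error at that size.

Our results concern global maximizers of (2.1). The restriction $\lambda_0\le\bar\lambda$ keeps the grid in a range where the population maximizer is unique and close to $g_0$, and we have not evaluated $\bar\lambda$ numerically. The rate in Proposition 2 is the best within this family of estimates and is not claimed to be minimax. Exact rates for the score pLS, and for normal noise, remain open.

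## Appendix

Constants $c,C>0$ may change from line to line, and $\asymp$ denotes bounds in both directions up to such constants. Let $P$ be the law of $Y$. Let $P_n$, $P_k$ and $P_{-k}$ be the empirical measures of the sample, of fold $k$, and of its complement. We write $Qw=\int w\,dQ$ and $\mathrm{Av}=K^{-1}\sum_k$. For a probability measure $Q$ put
$$L_Q(g)=Q\log(Tg/h_0),\qquad F_Q=\lambda R-L_Q,\qquad D_{Q,g}(x)=Q\{f(\cdot|x)/Tg\}.$$

The estimates minimize $F_{P_n}$ and $F_{P_{-k}}$. The functional $L_Q$ is concave. Its value at a minimizer of $F_Q$ is nonincreasing in $\lambda$, as one sees by combining two optimality inequalities. The mean of $\varphi(\cdot|Y_i,\hat g_\lambda)$ over fold $k$ is $\psi_{\lambda,k}=\hat g_\lambda D_{P_k,\hat g_\lambda}$.

### Proof of Proposition 1

Substitute $\log g(x)=\log Tg(y)+\log\varphi(x|y,g)-\log f(y|x)$ in (2.3). The terms left after subtracting $\mathrm{CV}$ and $\Pi$ involve only $f$, $h_0$ and $\hat g_\lambda$. □

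The next lemma and the remarks after it are used for all three theorems.

**Lemma 1.** *Let $\mathcal C$ be a weakly closed set of probability measures on $[a,b]$ that contains neither endpoint mass. Densities $g\in\mathcal C$ satisfy $\|g\|_{\mathcal H}\le C(1+R(g))^{5/4}$. If $R$ is bounded along a sequence in $\mathcal C$, a subsequence of the log-densities converges uniformly and weakly in $\mathcal H$. If $g\to g_0$ weakly and $\limsup R(g)\le R(g_0)$, then $g\to g_0$ in $\mathcal H$.*

*Proof.* Let $\eta=\log g$ and $\varrho=1+R(g)$. The quantity $\min|\eta'|$ is bounded on $\mathcal C$, since otherwise $g$ would approach an endpoint mass. The oscillation of $\eta'$ is at most $C\varrho^{1/2}$, so $\|\eta'\|_\infty\le C\varrho^{1/2}$. Hence
$$\|g\|^2\le\|g\|_\infty\le C+\int g|\eta'|\le C\varrho^{1/2},$$
and $g''=g(\eta''+\eta'^2)$ gives the first claim.

Since $\eta$ takes the value $-\log(b-a)$, a bound on $\varrho$ bounds $\|\eta\|_{\mathcal H}$. This gives the second claim. In the third, $\eta\to\eta_0$ weakly in $\mathcal H$ and the norms converge, so the convergence is strong. □

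Let $\mathcal H_0=\{u\in\mathcal H:\int u=0\}$. Let $\mathcal B$ be a small closed ball about $g_0$ in $g_0+\mathcal H_0$, on which $g_0/2\le g\le2g_0$. Since $\mathcal H$ is a Banach algebra, $R$ has bounded derivatives up to order three near $\mathcal B$, and $R'(g)[u]=2J(\log g,u/g)$. Define
$$\ell=R'(g_0),\qquad B(u,v)=2J(u/g_0,v/g_0),\qquad I(u,v)=P(Tu\,Tv/h_0^2),$$
$$H=I+\lambda B,\qquad \|u\|_\lambda^2=I(u,u)+\lambda\|u\|_{\mathcal H}^2.$$
The norm of a linear or bilinear form on $(\mathcal H_0,\|\cdot\|_\lambda)$ is denoted by $\|\cdot\|_*$.

We have $R''(g_0)[u,v]=B(u,v)-\ell(uv/g_0)$ and $|\ell(u^2/g_0)|\le C\|u\|_{C^1}\|u\|_{\mathcal H}$. By identifiability $I^{1/2}$ is a norm, and the embedding $\mathcal H\subset C^1$ is compact. Ehrling's inequality therefore gives $\|u\|_{C^1}\le\varepsilon\|u\|_{\mathcal H}+C_\varepsilon I(u,u)^{1/2}$ for every $\varepsilon>0$. It follows that $R''(g)[u,u]\ge c\|u\|^2_{\mathcal H}-CI(u,u)$ on $\mathcal B$, if $\mathcal B$ is small. For small $\lambda$, then,
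$$F_P''(g)[u,u]\asymp H(u,u)\asymp\|u\|_\lambda^2\qquad(g\in\mathcal B). \tag{a-1}$$

If $F_Q$ satisfies (a-1) and has a minimizer $g$ in the interior of $\mathcal B$, then for $\tilde g\in\mathcal B$,
$$F_Q(\tilde g)-F_Q(g)\asymp\|\tilde g-g\|_\lambda^2\asymp\|F_Q'(\tilde g)\|_*^2. \tag{a-2}$$
The first-order condition is
$$\int(D_{Q,g}-1)u=\lambda R'(g)[u]\qquad(u\in\mathcal H). \tag{a-3}$$
It extends from $\mathcal H_0$ to $\mathcal H$ because both sides vanish at $u=g$.

### Proof of Theorem 1

*Step 1: the population path.* The functional $L_P$ is weakly continuous, and is negative except at $g_0$. If $F_P(g)\le F_P(g_0)$, then $-L_P(g)\le\lambda R(g_0)$ and $R(g)\le R(g_0)$. By Lemma 1, such $g$ tend to $g_0$ in $\mathcal H$ as $\lambda\to0$. By (a-1), $F_P$ has a unique minimizer $g_\lambda$, interior to $\mathcal B$, for all $\lambda\le\bar\lambda$. We also take $\bar\lambda R(g_0)$ smaller than the values of $-L_P$ at the two endpoint masses.

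Put $\gamma_\lambda=-L_P(g_\lambda)$, $D_\lambda=D_{P,g_\lambda}$ and $r_\lambda=\|D_\lambda-1\|$. By integration by parts, (A2) says that $J(\eta_0,\cdot)$ is unbounded with respect to the $L_2$ norm. In particular it is nonzero, so (a-3) gives $g_\lambda\ne g_0$. Thus $0<\gamma_\lambda\le C\lambda$.

*Step 2: $r_\lambda\le C\gamma_\lambda^{1/2}$, and $r_\lambda=o(\gamma_\lambda^{1/2})$ as $\lambda\to0$.* The function $D_\lambda-1$ is the image of $h_0/Tg_\lambda-1$ under the operator from $L_2(P)$ to $L_2[a,b]$ with kernel $f(y|x)/h_0(y)$. This operator is Hilbert–Schmidt by (A1), and $P(h_0/Tg_\lambda-1)^2\le C\gamma_\lambda$. Hence the functions $(D_\lambda-1)/\gamma_\lambda^{1/2}$ are relatively compact in $L_2$, which gives the first bound.

By (a-3),
$$\int g_\lambda(D_\lambda-1)v=2\lambda J(\log g_\lambda,v)\qquad(v\in\mathcal H). \tag{a-4}$$
If $r_\lambda/\lambda$ were bounded along a sequence $\lambda\to0$, this would give $|J(\eta_0,v)|\le C\|v\|$, contrary to (A2). Therefore $\lambda/\gamma_\lambda^{1/2}\le C\lambda/r_\lambda\to0$. Dividing (a-4) by $\gamma_\lambda^{1/2}$ shows that every limit point of $(D_\lambda-1)/\gamma_\lambda^{1/2}$ is zero.

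*Step 3: a strict population self-voter.* In this step the grid is infinite. Write $F^\lambda$ for $F_P$ at parameter $\lambda$. For a neighbor $\mu=e^{\pm\delta}\lambda$,
$$(\mu-\lambda)(\gamma_\mu-\gamma_\lambda)=\mu\{F^\lambda(g_\mu)-F^\lambda(g_\lambda)\}+\lambda\{F^\mu(g_\lambda)-F^\mu(g_\mu)\}.$$
Since $(F^\mu)'(g_\lambda)=(\mu-\lambda)R'(g_\lambda)$, (a-2) gives $|\gamma_\mu-\gamma_\lambda|\asymp\lambda^2\|R'(g_\lambda)\|_*^2$ for both neighbors. Consecutive increments of $\gamma$ are thus comparable.

Because $0<\gamma_\lambda\le C\lambda$, infinitely many grid points satisfy $\gamma_{\lambda e^{-\delta}}\le e^{-\delta/2}\gamma_\lambda$. At these points also $\gamma_{\lambda e^\delta}\ge(1+c)\gamma_\lambda$. Let $\lambda$ be one of them, let $\mu$ be another grid point or $0$, and put $p=\max(\lambda,\mu)$. Monotonicity of $\gamma$ and concavity of $L_P$ give
$$c\gamma_p\le|\gamma_\mu-\gamma_\lambda|\le r_p\|g_\mu-g_\lambda\|.$$
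By Step 2, $\|g_\mu-g_\lambda\|\ge c\gamma_p^{1/2}\ge c\gamma_\lambda^{1/2}$.

The density $\psi=g_\lambda D_\lambda$ satisfies $\|\psi-g_\lambda\|\le Cr_\lambda=o(\gamma_\lambda^{1/2})$. Up to additive constants, the two population scores of $\mu$ are $\|\psi-g_\mu\|^2$ and $\mathrm{KL}(\psi,g_\mu)$. These are comparable, since all the densities are bounded above and below. We can therefore fix a grid point $\lambda$ and $\varepsilon>0$ such that every $\mu\ne\lambda$, including $\mu=0$, has a score exceeding that of $\lambda$ by at least $2\varepsilon$.

*Step 4: the sample.* The functions $\log(TG/h_0)$ and $f(\cdot|x)/TG$ are continuous in $x$ and in the mixing measure $G$. They are dominated by $\omega$, and their index set is compact. Hence they obey a uniform law of large numbers.

By Lemma 1 and the choice of $\bar\lambda$, all the estimates exist with probability tending to one. By uniqueness of $g_\mu$, for each fixed $\mu$ the estimates $\hat g_\mu$ and $\hat g_{\mu,-k}$ converge uniformly to $g_\mu$ in probability. Likewise $\psi_{\lambda,k}\to\psi$. So $\lambda$ beats any fixed finite set of challengers with probability tending to one.

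Uniformly over $\mu\le\mu_0$, the estimates satisfy $-L_P\le\mu_0R(g_0)+o_P(1)$. For small $\mu_0$ they therefore lie in any prescribed weak neighborhood of $g_0$. The inequalities
$$g^2\ge2gg_0-g_0^2,\qquad -\log g\ge-\log g_0+1-g/g_0$$
then bound their scores below by the population score of $\mu=0$ minus $\varepsilon+o_P(1)$.

Thus $\lambda$ votes for itself with probability tending to one. On that event $\lambda^*$ is one of the finitely many grid points $\mu\ge\lambda$, and $g_\mu\ne g_0$ for each of them. The last assertion of the theorem follows from $g_\mu\to g_0$ as $\mu\to0$. □

### Preliminaries for Laplace noise

Assume (A3), with $\eta_0''(a)\ne0$ by symmetry. Moving an observation outside $[a,b]$ to the nearer endpoint changes no likelihood ratio. We may therefore suppose that $Y\in[a,b]$ has conditional density $f(\cdot|x)$ with respect to $\nu$, which is Lebesgue measure plus atoms of size $1/\kappa$ at $a$ and $b$. All mixture densities are then uniformly Lipschitz and bounded above and below.

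The adjoint $r\mapsto w=\int f(y|\cdot)r(y)\,d\nu(y)$ of $T$ is an isomorphism of $L_2(\nu)$ onto $\mathcal H$. Its inverse is given by $r=w-w''/\kappa^2$ on $(a,b)$, $r(a)=w(a)-w'(a)/\kappa$ and $r(b)=w(b)+w'(b)/\kappa$. With $\|u\|_-=\sup\{\int uw:\|w\|_{\mathcal H}\le1\}$, it follows that
$$I(u,u)^{1/2}\asymp\|Tu\|_{L_2(\nu)}\asymp\|u\|_-,\qquad\|Tu\|_{\mathcal H}\le C\|u\|.$$
The eigenvalues of $d^4/dx^4$ with free boundary conditions grow like $j^4$. In its eigenbasis,
$$\|u\|^2=\sum u_j^2,\qquad\|u\|_{\mathcal H}^2\asymp\sum j^4u_j^2,\qquad\|u\|_-^2\asymp\sum j^{-4}u_j^2. \tag{a-5}$$

Put $m=\lambda^{-1/8}\ge 1$ and $[w]_m^2=\|w\|^2+m^{-2}\|w'\|^2$. Then $\|w\|_\infty\le Cm^{1/2}[w]_m$ and $[w\tilde w]_m\le Cm^{1/2}[w]_m[\tilde w]_m$. The usual Sobolev interpolation inequalities give
$$[Tu]_m\le C\big(\|u\|_-+m^{-1}\|u\|_-^{1/2}\|u\|^{1/2}\big)\le C\big(\|u\|_-+m^{-2}\|u\|\big). \tag{a-6}$$
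Together with $\|u\|^2\le\|u\|_-\|u\|_{\mathcal H}$, they show that $\|u\|_\lambda\le1$ implies
$$\|u\|\le Cm^2,\quad\|u\|_\infty\le Cm^{5/2},\quad\|u\|_{C^1}\le Cm^{7/2},\quad\|u\|_{\mathcal H}\le m^4,\quad[Tu]_m\le C. \tag{a-7}$$

For a signed measure $\sigma$, let $|\sigma|_m=\sup\{\sigma w:[w]_m\le1\}$. This is a Hilbert norm, increasing in $m$, in which a point mass has squared norm at most $Cm$. Hence $E|P_n-P|_m^2\le Cm/n$. For any density $g=g_0+u$, splitting $Q$ into $P$ and $Q-P$ gives
$$L_Q(g)\le-c\|u\|_-^2+C|Q-P|_m[Tu]_m. \tag{a-8}$$

For $g,\tilde g\in\mathcal B$, the formulas $L_Q'(g)[u]=Q(Tu/Tg)$ and $L_Q''(g)[u,v]=-Q\{Tu\,Tv/(Tg)^2\}$ give
$$\begin{aligned}\|L_Q'(g)-L'_{\tilde Q}(g)\|_*&\le C|Q-\tilde Q|_m,\\ \|F_Q''(g)-F''_{\tilde Q}(\tilde g)\|_*&\le Cm^4\|g-\tilde g\|_\lambda+Cm^{1/2}|Q-\tilde Q|_m.\end{aligned} \tag{a-9}$$
The second bound holds for $L''$ and $\lambda R''$ separately.

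One integration by parts gives $|\ell(u)|\le C\|u\|_{C^1}$. By (a-7), $\|\lambda\ell\|_*\le Cm^{-9/2}$ and $\|\lambda R''(g_0)-\lambda B\|_*\le Cm^{-2}$. Consequently, if $\|g-g_0\|_\lambda+|Q-P|_m=O(m^{-9/2})$, then
$$\|L_Q''(g)+I\|_*+\|\lambda R''(g)-\lambda B\|_*=O(m^{-1/2}). \tag{a-10}$$

A dot denotes differentiation in $t=\log\lambda$.

**Lemma 2.** *For each $A\ge1$ there is $\bar m(A)$ such that the following holds, with constants depending on $A$. If $m\ge\bar m(A)$ and $m^9|Q-P|_m^2\le4A$, then $F_Q$ has a unique minimizer $g$, which is continuously differentiable in $t$. With $D=D_{Q,g}$:*

*(i) $\|g-g_0\|_\lambda\le Cm^{-9/2}$ and $\|g-g_0\|\asymp m^{-5/2}$;*

*(ii) $\|D-1\|_\infty\le Cm^{-9/2}$ and $\|D-1\|\le Cm^{-13/2}$;*

*(iii) $-\frac d{dt}L_Q(g)\asymp\|\dot g\|_\lambda^2\asymp m^{-9}$;*

*(iv) $\sup L_Q\le Cm^{-11/2}$, and minimizers exist for all smaller $\lambda$.*

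*Proof.* Let $u$ be the difference between any density and $g_0$. Since $Tu$ is uniformly Lipschitz, $[Tu]_m\le C(\|u\|_-+m^{-1})$. Thus (a-8) gives
$$L_Q(g_0+u)\le-c\|u\|_-^2+Cm^{-11/2}.$$
For this and all smaller $\lambda$, the set $\{F_Q\le F_Q(g_0)\}$ therefore lies in a small weak neighborhood of $g_0$. Lemma 1 applies on it, and (iv) follows.

For $g=g_0+u$ in this set, put $\Xi=1+R(g)+m^8\|u\|_-^2$. By (a-6) and Lemma 1,
$$[Tu]_m\le C\|u\|_-+Cm^{-1}\|u\|_-^{3/4}\|u\|_{\mathcal H}^{1/4}\le Cm^{-4}\Xi^{11/16}.$$
A second use of (a-8) gives
$$R(g)+cm^8\|u\|_-^2\le R(g_0)+Cm^{-1/2}\Xi^{11/16}.$$
Hence $\Xi\le C$ and $R(g)\le R(g_0)+Cm^{-1/2}$. By Lemma 1, the set is interior to $\mathcal B$ for large $m$.

By (a-9), $F_Q$ satisfies (a-1), so its minimizer $g$ is unique. The same argument with $2A$ covers nearby $t$, and the implicit function theorem gives differentiability. As $L_P'(g_0)=0$ on $\mathcal H_0$, we have $\|F_Q'(g_0)\|_*\le Cm^{-9/2}$. The upper bounds in (i) follow from (a-2) and (a-7). In particular $\|g-g_0\|_{\mathcal H}\le Cm^{-1/2}$, so
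$$|R'(g)[u]|\le C\|u\|_{C^1}+Cm^{-1/2}\|u\|_{\mathcal H}. \tag{a-11}$$

For (ii), put $h=Tg$ and write
$$D(x)-1=(Q-P)\frac{f(\cdot|x)}h+\int f(\cdot|x)\frac{h_0-h}h\,d\nu. \tag{a-12}$$
This gives the uniform bound. Given $\|u\|=1$, split $u=u_1+u_2$ into its components with $j\le m$ and $j>m$ in (a-5). Then $\|u_1\|_{\mathcal H}\le Cm^2$ and $\|u_1\|_{C^1}\le Cm^{3/2}$, so (a-3) and (a-11) give $|\int(D-1)u_1|\le Cm^{-13/2}$. Also $\|u_2\|_-+[Tu_2]_m\le Cm^{-2}$, so (a-12) gives the same bound for $u_2$.

For the lower bounds, fix a smooth $\chi$ on $[0,\infty)$, supported in $[0,1)$, with $\chi(x)=x$ near $0$ and $\int\chi=\int x\chi=0$. Let $v(x)=\chi(M(x-a))$. For large $M$, scaling and integration by parts give
$$\|v\|_-\le CM^{-5/2},\qquad\|v^{(j)}\|\le CM^{j-1/2}\ \ (j\le 4),\qquad J(\eta_0,v)=-\eta_0''(a)M+O(1).$$

Put $\eta=\log g$. By (a-3) and (ii), $|J(\eta,v)|\le Cm^{3/2}M^{-1/2}$. If $M$ is a large multiple of $m$, then
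$$cM\le|J(\eta-\eta_0,v)|=\Big|\int(\eta-\eta_0)v^{(4)}\Big|\le CM^{7/2}\|g-g_0\|.$$
This completes (i).

If instead $M$ is a small multiple of $m$, then $|J(\eta-\eta_0,v)|\le Cm^{-1/2}M^{3/2}$ shows that $|J(\eta,v)|\ge cM$. The function $u=g(v-\int gv)\in\mathcal H_0$ has $R'(g)[u]=2J(\eta,v)$. It also has $\|u\|_\lambda\le CM^{-5/2}$, because multiplication by $g$ is bounded on $\mathcal H$ and on its dual. With (a-11) this gives $\|R'(g)\|_*\asymp m^{7/2}$.

Finally, differentiating the first-order condition gives $F_Q''(g)\dot g=-\lambda R'(g)=-L_Q'(g)$ on $\mathcal H_0$. Hence $\|\dot g\|_\lambda\asymp m^{-9/2}$ and $-\frac d{dt}L_Q(g)=F_Q''(g)[\dot g,\dot g]$, which is (iii). □

From now on we index by $t=\log\lambda\le t_0=\log\lambda_0$. Write $m_t=e^{-t/8}$, $g_t=\hat g_\lambda$, $g_{t,k}=\hat g_{\lambda,-k}$, and
$$S(s,t)=\mathrm{pKL}(e^s|e^t),\qquad\Gamma(s)=\partial_sS(s,t)\big|_{t=s},\qquad U(s)=\int_{t_0}^s\Gamma.$$
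Put $\pi_k=P_{-k}-P_n=-(P_k-P_n)/(K-1)$, $\epsilon_k=|\pi_k|_m$, and
$$Z(m)=|P_n-P|_m^2+(K+m^4)\,\mathrm{Av}\,\epsilon_k^2 .$$
Then $Z$ is increasing, $|P_{-k}-P|_m^2\le4Z(m)$ for every $k$, and
$$EZ(m)\le CV(m),\qquad V(m)=\frac mn+\frac{m^5}{nK}.$$
Let $m_*=\min\{n^{1/10},(nK)^{1/14}\}$, so that $V(m_*)\asymp m_*^{-9}$.

Call $s$ *$A$-good* if $m_s\ge\bar m(A)$ and $m_s^9Z(m_s)\le A$. Let $\mathcal E(A,t)$ be the event that every point of $[t-1,t_0]$ is $A$-good or $1$-good. We take $\bar\lambda\le\bar m(1)^{-8}$. Markov's inequality gives two facts.

* **(E1)** For fixed $M$ and $m_t=Mm_*$, the lower limit of the probability of $\mathcal E(A,t)$ tends to one as $A\to\infty$.
* **(E2)** Given $\varepsilon>0$, for all small $\theta$ and with probability at least $1-\varepsilon$, we have $m^9Z(m)\le\varepsilon$ for all $m\le2\theta m_*$.

**Lemma 3.** *On $\mathcal E(A,t)$, with constants depending on $A$:*

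*(i) For $s\in[t-1,t_0]$, $|\Gamma(s)|\le Cm_s^{-9}$ and $m_s^9\Gamma(s)\ge c-Cm_s^9Z(m_s)-Cm_s^{-1/2}$.*

*If also $m_t\ge C$, then for $s\le t_0$:*

*(ii) $S(s,t)-S(t,t)-U(s)+U(t)\asymp(s-t)^2m_t^{-5}$ when $|s-t|\le1$;*

*(iii) $S(s,t)>S(t,t)$ when $|s-t|>1$.*

*Proof. Step 1: removing a fold.* Fix a good point and drop it from the notation. Put $d_k=g_k-g$, $D=D_{P_n,g}$, $D_k=D_{P_k,g}$ and $\zeta_k(u)=\pi_k(Tu/Tg)$. Define $e_k\in\mathcal H_0$ by $H(e_k,u)=\pi_k(Tu/h_0)$ for all $u\in\mathcal H_0$. The right side of this equation is free of $t$, so $H\dot e_k=-\lambda Be_k$. At a good point, $\epsilon_k\le Cm^{-9/2}$ and $\mathrm{Av}\,\epsilon_k^2\le Cm^{-13}$.

Since $F'_{P_{-k}}(g)=-\zeta_k$, (a-2) and (a-9) give $\|d_k\|_\lambda\le C\epsilon_k$ and $\|F''_{P_n}(g)d_k-\zeta_k\|_*\le Cm^4\epsilon_k^2$. The $\zeta_k$ sum to zero, so
$$\|\mathrm{Av}\,d_k\|_\lambda\le Cm^4\,\mathrm{Av}\,\epsilon_k^2. \tag{a-13}$$

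Next, $\|\zeta_k-He_k\|_*\le Cm^{1/2}\|g-g_0\|_\lambda\epsilon_k$. Subtracting the equations for $\dot g_k$ and $\dot g$ gives
$$F''_{P_{-k}}(g_k)\dot d_k=-\{F''_{P_{-k}}(g_k)-F''_{P_n}(g)\}\dot g-\lambda\{R'(g_k)-R'(g)\}.$$
The first term on the right has norm $O(m^4\epsilon_km^{-9/2})$. By (a-10) we obtain
$$\|d_k-e_k\|_\lambda+\|\dot d_k-\dot e_k\|_\lambda\le Cm^{-1/2}\epsilon_k,\qquad\|e_k\|_\lambda+\|\dot e_k\|_\lambda\le C\epsilon_k. \tag{a-14}$$

*Step 2: proof of (i).* We have $\Gamma=-\mathrm{Av}\int gD_k\dot g_k/g_k$. Use $g/g_k=1-d_k/g_k$, $\mathrm{Av}\,D_k=D$ and $\int(D_k-D)u=-(K-1)\zeta_k(u)$ to get
$$\Gamma=-\int D\dot g-\mathrm{Av}\!\int(D-1)\dot d_k+(K-1)\mathrm{Av}\,\zeta_k(\dot d_k)+\mathrm{Av}\!\int\frac{D_kd_k\dot d_k}{g_k}+\mathrm{Av}\!\int\frac{D_kd_k\dot g}{g_k}.$$

The first term is $-\frac d{dt}L_{P_n}(g)$. The second is $O(m^{-13/2}m^2\,\mathrm{Av}\,\epsilon_k)=O(m^{-11})$. By (a-7) and (a-14), the third and fourth sum to $\dot W+O(m^{-1/2}Z)$, where
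$$W=(K-1)\,\mathrm{Av}\,H(e_k,e_k)+\frac12\mathrm{Av}\int\frac{D_{P_k,g_0}\,e_k^2}{g_0},\qquad|\dot W|\le CZ.$$
Here we used $H(e_k,e_k)=\pi_k(Te_k/h_0)$, whose derivative is $H(e_k,\dot e_k)$.

The fifth term equals
$$\int\frac{D\dot g}g\,\mathrm{Av}\,d_k+\mathrm{Av}\int\frac{(D_k-D)d_k\dot g}g-\mathrm{Av}\int\frac{D_kd_k^2\dot g}{gg_k}.$$
We have $\|\dot g\|\le Cm^{-5/2}$, $\|\dot g\|_\infty\le Cm^{-2}$ and $\|D_k-D\|_\infty\le CK\epsilon_k$. With (a-13), the three pieces are bounded by $\mathrm{Av}\,\epsilon_k^2$ times $Cm^{7/2}$, $CKm^{-1/2}$ and $Cm^2$, respectively. Each is $O(m^{-1/2}Z)$. Therefore
$$\Gamma=\frac d{dt}\{W-L_{P_n}(g)\}+O(m^{-19/2}), \tag{a-15}$$
and (i) follows from Lemma 2(iii).

*Step 3: separation along the path.* Let $\mathrm{He}(g,\tilde g)=\|\sqrt g-\sqrt{\tilde g}\|$. For $r<s$ and $s\in[t,t_0]$, Lemma 2, monotonicity and concavity give
$$\begin{aligned}c\min(s-r,1)m_s^{-9}&\le L_{P_n}(g_r)-L_{P_n}(g_s)\le\int(D_{P_n,g_s}-1)(g_r-g_s)\\&\le Cm_s^{-13/2}\,\mathrm{He}(g_r,g_s)+Cm_s^{-9/2}\,\mathrm{He}(g_r,g_s)^2.\end{aligned}$$
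The last line uses $g_r-g_s=2\sqrt{g_s}(\sqrt{g_r}-\sqrt{g_s})+(\sqrt{g_r}-\sqrt{g_s})^2$. The point $r$ need not be good. Writing $m=m_t$ from here on, we conclude that
$$\mathrm{He}(g_s,g_t)\ge c\min(|s-t|,1)\,m^{-5/2}\qquad\text{for all }s\le t_0. \tag{a-16}$$
The same holds for each path $g_{\cdot,k}$.

*Step 4: proof of (ii).* The left side of (ii) equals
$$\int_t^s\mathrm{Av}\int(\psi_{r,k}-\psi_{t,k})\frac{\dot g_{r,k}}{g_{r,k}}\,dx\,dr.$$
By Lemma 2, (a-7) and (a-14), with errors measured in $L_2$,
$$\psi_{r,k}-\psi_{t,k}=(g_r-g_t)D_{P_k,g_t}+O(|r-t|m^{-4}),\qquad\frac{\dot g_{r,k}}{g_{r,k}}=\frac{\dot g_r}{g_t}+O(m^2\epsilon_k+m^{-9/2}).$$
The expression is therefore
$$\frac12\int(g_s-g_t)^2\frac{D_{P_n,g_t}}{g_t}+O\big((s-t)^2m^{-13/2}\big).$$
The main term has order $(s-t)^2m^{-5}$, by (a-16) and $\|\dot g_r\|\le Cm^{-5/2}$.

*Step 5: proof of (iii).* Let $\tilde g$ be a full-sample estimate with parameter $e^s(K-1)/K$. It minimizes $(K-1)F_{P_{-k}}-L_{P_k}$, where $F_{P_{-k}}$ has parameter $e^s$. Since $g_{s,k}$ minimizes the first summand, $L_{P_k}(g_{s,k})\le L_{P_k}(\tilde g)$. Averaging and using Lemma 2(iv),
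$$\mathrm{CV}(e^s)\ge-L_{P_n}(\tilde g)\ge-Cm^{-11/2}\qquad\text{for all }s\le t_0. \tag{a-17}$$

At the voter, $\mathrm{CV}(e^t)\le-L_{P_n}(g_t)+C\,\mathrm{Av}\|Td_k\|_\infty\le Cm^{-6}$. Also $\Pi(e^t|e^t)\le C\,\mathrm{Av}\|d_k\|^2\le Cm^{-9}$.

Since $f$ is bounded above and below, the map $g\mapsto\varphi(\cdot|y,g)$ is bi-Lipschitz for $\mathrm{He}$, uniformly in $y$. Moreover $\mathrm{KL}\ge\mathrm{He}^2$. For $|s-t|>1$, (a-16) applied to $g_{\cdot,k}$ then gives
$$\Pi(e^s|e^t)\ge c\,\mathrm{Av}\,\mathrm{He}(g_t,g_{s,k})^2\ge cm^{-5}-Cm^{-9}.$$
By Proposition 1, $S(s,t)-S(t,t)\ge cm^{-5}-Cm^{-11/2}>0$. □

**Lemma 4.** *There is $M>2$ such that, for nonrandom $t_1,t_2$ with $m_{t_1}\in[Mm_*,2Mm_*]$ and $m_{t_2}\in[m_*,2m_*]$, we have $U(t_1)-U(t_2)\ge m_*^{-9}$ with probability tending to one.*

*Proof.* Take a nonrandom $m\asymp m_*$. Define $X_i\in\mathcal H_0$ by $H(X_i,u)=Tu(Y_i)/h_0(Y_i)$. The $X_i$ are independent and centered, and $\|X_i\|_\lambda^2\le Cm$. Let $q$ be one of the bilinear forms $H$, $I$ and $m^{-4}\int uv$, so that $\|q\|_*\le C$. Writing $q(\cdot,u)=H(\cdot,\tilde u)$, we obtain
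$$Eq(X_1,u)^2=I(\tilde u,\tilde u)\le C\|u\|_\lambda^2. \tag{a-18}$$

We claim that $\tau_q=Eq(X_1,X_1)\asymp m$. The upper bound is immediate. Choose an $I$-orthonormal basis $\phi_j$ of $\mathcal H_0$ that diagonalizes $B$, with increasing eigenvalues $\rho_j$. By (a-5) and the min–max principle, $1+\rho_j\asymp j^8$. The variables $T\phi_j(Y)/h_0(Y)$ are orthonormal, so
$$\tau_q=\sum_j\frac{q(\phi_j,\phi_j)}{(1+\lambda\rho_j)^2}\ge c\sum_{j\le m}q(\phi_j,\phi_j).$$
This settles the first two forms. On any finite-dimensional subspace, the $j$th smallest eigenvalue of $\|\cdot\|^2$ relative to $I$ is at least $cj^4$, again by (a-5). Taking traces gives $\sum_{j\le m}\|\phi_j\|^2\ge cm^5$, which settles the third.

Let $(a_{ij})$ be an $n\times n$ orthogonal projection of rank $p$ with constant diagonal. By (a-18), $p^{-1}\sum a_{ij}q(X_i,X_j)$ has mean $\tau_q$ and variance at most $C(m^2/n+m/p)$. Let $\bar X$ and $\bar X_k$ be the sample mean and the fold means, so that $e_k=-(\bar X_k-\bar X)/(K-1)$. The grand-mean projection and the between-folds projection give
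$$n\,q(\bar X,\bar X)=\tau_q+o_P(m),\qquad n(K-1)\,\mathrm{Av}\,q(e_k,e_k)=\tau_q+o_P(m). \tag{a-19}$$

Let $\beta=H^{-1}\lambda\ell$, so that $\|\beta\|_\lambda\le Cm^{-9/2}$. By (E1) and (a-10), $g_t-g_0=\bar X-\beta+O_P(m^{-5})$ in the norm $\|\cdot\|_\lambda$. By (a-18), $H(\bar X,\beta)$ and $I(\bar X,\beta)$ are $O_P(n^{-1/2}m^{-9/2})=o_P(m^{-9})$. Taylor expansion at $g_0$ gives
$$L_{P_n}(g_t)=H(\bar X,\bar X)-\tfrac12I(\bar X,\bar X)-\tfrac12I(\beta,\beta)+o_P(m^{-9}). \tag{a-20}$$

By (a-19), the first term of $W$ cancels $H(\bar X,\bar X)$ up to $o_P(m/n)$. Hence
$$W-L_{P_n}(g_t)=\tfrac12I(\beta,\beta)+\tfrac12I(\bar X,\bar X)+\tfrac12\mathrm{Av}\int\frac{D_{P_k,g_0}\,e_k^2}{g_0}+o_P(m^{-9}).$$
With probability tending to one, this lies between $cV(m)$ and $C\{V(m)+m^{-9}\}$. The constants $c$ and $C$ do not depend on the ratio $m/m_*$. Since $V(Mm_*)\ge MV(m_*)$, integrating (a-15) proves the lemma for large $M$. □

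### Proof of Proposition 2

No folds are involved, so we may use the preceding results with $K=n$ and $m_*=n^{1/10}$. By (E1) and Lemma 2(i), for each fixed $M$ we have $\mathrm{ISE}(\lambda)\asymp_Pm^{-5}$ uniformly over $m\le Mm_*$. This gives the upper bound, and the lower bound in that range.

Take $m=m_t=Mm_*$ with $M$ large. By (a-19), (a-20) and $I\le H$, we have $L_{P_n}(g_t)\ge cm/n$ with probability tending to one. By monotonicity the same holds for every $\hat g_\mu$ with $\mu<e^t$. On the other hand, (a-6) and (a-8) at scale $\theta m$ give
$$L_{P_n}(\hat g_\mu)\le C|P_n-P|_{\theta m}^2+(\theta m)^{-4}\,\mathrm{ISE}(\mu).$$
The first term is below $cm/(2n)$ with probability at least $1-C\theta$. On that event $\mathrm{ISE}(\mu)\ge c\theta^4m^5/n$ for all such $\mu$, and $m^5/n\asymp n^{-1/2}$. □

### Proof of Theorem 2

Choose grid points $t_1,t_2$ as in Lemma 4, which is possible by (A4). We work on the intersection of the event in Lemma 4, the event $\mathcal E(A,t_1)$, and the event in (E2). For suitable $A$, $\varepsilon$ and $\theta$, its probability is arbitrarily close to one for large $n$. We take $\bar\lambda$ so small that, for $A=1$, all parts of Lemma 3 apply and the term $Cm_s^{-1/2}$ in part (i) is below $c/4$.

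*Step 1: large parameters do not vote for themselves.* If $m_t\le\theta m_*$, then (E2) and Lemma 3(i) give $\Gamma\ge cm_t^{-9}$ on $[t-1,t]$. By Lemma 3(ii),
$$S(t-\delta,t)-S(t,t)\le-c\delta m_t^{-9}+C\delta^2m_t^{-5}.$$
This is negative if also $m_t\le\theta\delta^{-1/4}$, for small $\theta$. Every self-voter is therefore at most $C(\delta^2+m_*^{-8})$.

*Step 2: a self-voter exists.* Let $t$ minimize $U$ over the grid points in $[t_1,t_0]$. The positivity of $\Gamma$ in Step 1 shows that $m_t>\theta m_*$. By Lemma 4 and Lemma 3(i),
$$m_*^{-9}\le U(t_1)-U(t)\le C(t-t_1)m_*^{-9},$$
so $t-t_1\ge c$. Consider a challenger $s\ne t$ on the grid.

* If $|s-t|>1$, it loses by Lemma 3(iii).
* If $|s-t|\le1$ and $s\ge t_1$, then $U(s)\ge U(t)$, and it loses by Lemma 3(ii).
* If $|s-t|\le1$ and $s<t_1$, then $|s-t|\ge c$, and $S(s,t)-S(t,t)\ge cm_t^{-5}-Cm_t^{-9}>0$.

Thus $\lambda^*$ exists and $\lambda^*\ge e^{t_1}\ge cm_*^{-8}$.

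*Step 3: the mesh gives a second lower bound.* On $\mathcal E(1,t)$, Lemma 3 gives
$$S(s,t)-S(t,t)\ge|s-t|\,(c\delta m_t^{-5}-Cm_t^{-9})\qquad(\delta\le|s-t|\le1).$$
Together with part (iii), this yields a constant $M'$ such that every grid point with $M'\delta^{-1/4}\le m_t\le\theta m_*$ votes for itself.

The largest point of the infinite grid with $m_t\ge M'\delta^{-1/4}$ has $m_t\le C\delta^{-1/4}$. If $C\delta^{-1/4}\le\theta m_*$, this point belongs to $\Lambda$ and votes for itself, so $\lambda^*\ge c\delta^2$. Otherwise $\delta^2\le Cm_*^{-8}$, and Step 2 gives the same conclusion.

Hence $\lambda^*\asymp_P\delta^2+m_*^{-8}$. By Lemma 2(i), $\mathrm{ISE}(\lambda^*)\asymp_P(\lambda^*)^{5/8}$. This is (4.1). □

### Proof of Theorem 3

Let $S$ now denote the cross-fitted score. The proof of Proposition 1 gives
$$S(s,t)-S(t,t)=\mathrm{CV}(e^s)-\mathrm{CV}(e^t)+\Pi^\circ(s,t),$$
where $\Pi^\circ$ is $\Pi$ with $g_{t,k(i)}$ in place of $g_t$. Redefine
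$$U(t)=\mathrm{CV}(e^t),\qquad\Gamma=\dot U,\qquad Z(m)=\max_k|P_k-P|_m^2,\qquad m_*=n^{1/10}.$$
Since $K$ is fixed, $EZ(m)\le Cm/n$, so (E1) and (E2) hold. At good points Lemma 2 applies to $P_n$ and to every $P_{-k}$. It suffices to verify the conclusions of Lemmas 3 and 4, after which the proof of Theorem 2 applies unchanged.

By (a-9),
$$\Gamma=-\mathrm{Av}\,\frac d{dt}L_{P_{-k}}(g_{t,k})+O(Z^{1/2}m^{-9/2}).$$
Lemma 2(iii) and Young's inequality give part (i) of Lemma 3.

For $|s-t|\le1$, we have $\Pi^\circ\asymp\mathrm{Av}\|g_{s,k}-g_{t,k}\|^2\asymp(s-t)^2m^{-5}$. This follows from Lemma 2(iii) and (a-16), whose proof used only Lemma 2, and it is part (ii).

For $|s-t|>1$, (a-16) gives $\Pi^\circ\ge cm^{-5}$. The bound (a-17) still holds, and Taylor expansion of $L_{P_k}$ at $g_0$ gives $\mathrm{CV}(e^t)\le Cm^{-9}$. Part (iii) follows.

Finally, let $m\asymp m_*$ be nonrandom, and let $\bar X_{-k}$ be the mean of the $X_i$ outside fold $k$. Put $u_k=\bar X_{-k}-\beta$. As in (a-20),
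$$-L_{P_k}(g_{t,k})=-H(\bar X_k,u_k)+\tfrac12I(u_k,u_k)+o_P(m^{-9}).$$
By independence and (a-18), the first term is $O_P(n^{-1/2}m^{-9/2})=o_P(m^{-9})$. So is $I(\bar X_{-k},\beta)$. Therefore
$$U(t)=\tfrac12I(\beta,\beta)+\tfrac12\mathrm{Av}\,I(\bar X_{-k},\bar X_{-k})+o_P(m^{-9}).$$
By the first relation in (a-19), applied to each training sample, this lies between $cm/n$ and $C(m/n+m^{-9})$ with probability tending to one. The conclusion of Lemma 4 follows for large $M$. □
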